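\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\hG}{\hat G}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Gauss quadrature and the nonparametric\\ maximum likelihood estimator\\ in Gaussian deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian deconvolution the maximum likelihood estimator of the mixing distribution is discrete, and gridless algorithms compute its support points. We determine where these points are when the true mixing distribution $G$ is spread over a bounded interval. There are thresholds $n_k$ such that, for sample sizes $n_k\ll n\ll n_{k+1}$, exactly $k$ support points stay bounded and the estimator is asymptotically the $k$-point Gauss quadrature rule of $G$. Its error is then deterministic to first order. At the thresholds it is a quasi-Gauss rule with one random parameter. We find the limit law of this parameter and of the outlying support points in terms of a canonical majorant of the Gaussian power series. Exact constants for the Wasserstein and supremum errors follow.
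\end{abstract}

\section{Introduction}

A nonparametric maximum likelihood (ML) estimator in a mixture model is defined by a system of inequalities, and its distribution theory has to be extracted from that system. For mixtures of kernels with a jump or a kink this is well understood. The estimator of a convex decreasing density, for example, has knots at random positions, and its local behavior is described by the invelope of integrated Brownian motion of {\sc Groeneboom, Jongbloed and Wellner (2001)}.

Much less is known for mixtures of normal densities, the Gaussian deconvolution problem of {\sc Groeneboom and Wellner (1992)}. The support reduction algorithm of {\sc Groeneboom, Jongbloed and Wellner (2004)} has a gridless step that moves the support points to their exact positions. For a sample of size 500 it produced a distribution function with only five jumps. Since then the number of jumps has been bounded, but to our knowledge there is no limit theorem for their positions or sizes.

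We prove such a theorem for mixing distributions $G$ supported on an interval. The answer differs from that for convex densities: for most sample sizes the data have no first order influence on the estimator. Its jumps occur at the zeros of an orthogonal polynomial of $G$, of a deterministic degree $k\sim\log n/(2\log\log n)$, and their sizes are the Christoffel numbers. Randomness is visible only near the thresholds $n_k$, when a new support point arrives from far away. The main result is theorem \ref{th:main}.

In section \ref{sec:set} we describe the estimator and the quadrature rules, define the thresholds and review earlier work. Section \ref{sec:can} introduces the limit object that takes the place of the invelope.

The directional derivative of the log likelihood is an entire function with a double zero at each support point. In section \ref{sec:space} we study entire functions with many prescribed zeros in the norm given by the Fisher information. In section \ref{sec:lin} we replace the likelihood equations by linear equations with Gaussian noise.

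Section \ref{sec:count} gives the exact number of support points near the origin and the limit law of the others. The argument resembles a vertex direction algorithm: we project out the support points found so far and use the directional derivative to find another one. In section \ref{sec:main} we identify the estimator as a quadrature rule, and in section \ref{sec:err} we compute its error.

\section{The ML estimator and Gauss quadrature}
\label{sec:set}

Let $\varphi$ be the standard normal density, and let $\mathbb P_n$ be the empirical measure of a sample of size $n$ from the law $\mathbb P$ with density $f(x)=\int\varphi(x-\theta)\,dG(\theta)$. The ML estimator $\hG$ maximizes the likelihood over all mixing distributions on $\R$, and $\hat f$ is its mixture density. The support of $\hG$ is finite and lies within the range of the sample, and
\begin{equation}\label{eq:D}
D(\theta)=\sqrt n\left(\int\frac{\varphi(x-\theta)}{\hat f(x)}\,d\mathbb P_n(x)-1\right)\le0,\qquad\theta\in\R,
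\end{equation}
with equality at the support points ({\sc Lindsay (1995)}). These are therefore at least double zeros of $D$. We make one assumption throughout.

\medskip\noindent{\bf Assumption A1:} the support of $G$ is an interval $[-a,a]$ with $a>0$, and there are constants $C,q$ such that $G(I)\ge|I|^q/C$ for all its subintervals $I$.

\medskip Centering the interval is no restriction. The assumption covers all beta densities and all densities bounded away from zero. The estimator does not use $a$.

Let $\pi_k$ be the monic orthogonal polynomials of $G$, and put
$$\gamma_k=\int\pi_k^2\,dG,\qquad p_k=\frac{\pi_k}{\sqrt{\gamma_k}},\qquad \alpha_k=\sqrt{\frac{\gamma_k}{\gamma_{k-1}}}\le a,\qquad\Lambda_k=\Big(\sum_{j<k}p_j^2\Big)^{-1}.$$
The following facts can be found in {\sc Szeg\H o (1975)}. The function $\pi_k/\pi_{k-1}$ has $k$ increasing branches, with derivative $1/(\Lambda_kp_{k-1}^2)\ge1$. It takes the value $c$ at points $t_1(c)<\dots<t_k(c)$, and $\sum_j(t_j(c)-t_j(0))=c$. The {\it quasi-Gauss rule}
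$$\Gamma_k^c=\sum_{j=1}^k\Lambda_k(t_j(c))\,\delta_{t_j(c)}$$
has the same moments as $G$ up to order $2k-2$. The {\it Gauss rule} $\Gamma_k=\Gamma_k^0$ matches one more. Its nodes $t_j$ and weights $w_j$ satisfy
\begin{equation}\label{eq:CD}
1/p_k'(t_j)=\alpha_kw_jp_{k-1}(t_j),\qquad\sum_jw_jp_{k-1}(t_j)^2=1 .
\end{equation}
By A1 and Markov's inequality for derivatives, polynomials $P$ of degree at most $k$, $k\geq2$, satisfy
\begin{equation}\label{eq:nik}
\sup_{[-a,a]}|P|\le k^C\int|P|\,dG,\qquad\mbox{so that}\qquad k^{-C}\le(2/a)^{2k}\gamma_k\le4 .
\end{equation}
Hence $G$ is regular in the sense of {\sc Stahl and Totik (1992)}, and the nodes are asymptotically arcsine distributed. In particular $\sum_jt_j=o(k)$.

Now define
\begin{equation}\label{eq:nk}
\Delta_k^2=\min_{b,b'\in\R^k}\int\Big(f(x)-\sum_{j=1}^k\big\{b_j\varphi(x-t_j)+b_j'\varphi'(x-t_j)\big\}\Big)^2\frac{dx}{f(x)},
\qquad n_k=\frac{2k}{\Delta_{k-1}^2}.
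\end{equation}
We will see that $n_k$ is the sample size at which the $k$th support point arrives.

Earlier work on $\hG$ mainly concerns rates. {\sc Zhang (2009)}, building on {\sc Ghosal and van der Vaart (2001)}, shows for compactly supported $G$ that
\begin{equation}\label{eq:hell}
\int\Big(\sqrt{\hat f}-\sqrt f\Big)^2=O_p\big(n^{-1}\log^2n\big).
\end{equation}
He also shows that, for fixed $C$, the class of all normal location mixtures has $n^{-C}$-entropy $O(\log^2n)$ for the supremum norm on $|x|\le C\sqrt{\log n}$. We use both results.

{\sc Polyanskiy and Wu (2020)} bound the number of support points by $O_p(\log n)$, treating $D$ as an entire function. For the estimator restricted to a bounded interval, {\sc Han, Shen and Wu (2026)} obtain $O_p(\log n/\log\log n)$. They split $D$ into a noise term and an estimation error term, as we do in section \ref{sec:lin}. Gauss quadrature is the standard device for approximating a mixture by a finite one; see {\sc Ma, Wu and Yang (2024)}. It is also built into the moment estimators of {\sc Lindsay (1989)} and {\sc Wu and Yang (2020)}, and the latter paper obtains the Wasserstein rate $\log\log n/\log n$. In those papers a quadrature rule is imposed. Here it is shown to be the outcome of unrestricted maximum likelihood.

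\section{A canonical majorant}
\label{sec:can}

Let $X$ be continuous on $(-1,1)$. We say that a finite positive measure $\mu$ on $(-1,1)$ {\it solves the majorant problem for $X$} if
\begin{equation}\label{eq:maj}
\int\frac{d\mu(w)}{1-zw}\ge X(z)\quad\mbox{on }(-1,1),\quad\mbox{with equality on the support of }\mu .
\end{equation}
If $X$ has square summable Taylor coefficients, this describes their least squares projection on the cone of moment sequences. Projections of that kind are studied by {\sc Berg and Song (2023)}. Our $X$ has infinite norm, so uniqueness needs another argument.

\begin{lemma}\label{lem:uniq}
The majorant problem has at most one solution.
\end{lemma}
\pf Let $\nu=\mu_1-\mu_2$ be the difference of two solutions. Then $\int(1-zw)^{-1}d\nu(w)$ is nonpositive on the support of $\mu_1$ and nonnegative on that of $\mu_2$. So the bounded kernel $(1-z^2)/(1-zw)$ has a nonpositive integral with respect to $\nu\otimes\nu$. Its symmetrization is
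$$\tfrac12(1+zw)+\tfrac12(1-z^2)(1-w^2)\sum_{j\ge0}z^jw^j .$$
The integral is thus a sum of squares, and all moments of $\nu$ vanish.\epf

Let $\xi_j$, $j\in\mathbb Z$, be independent standard normal variables, and put $X_i(z)=\sum_{j\ge0}\xi_{i+j}z^j$. For $\lambda\ge0$ let $\mu^\lambda$ solve the majorant problem for $\lambda+X_0$. Theorem \ref{th:count} will show that almost surely $\mu^\lambda$ exists and its support avoids $0$. Our limit variable is
\begin{equation}\label{eq:zeta}
\zeta=\xi_{-1}-\int w^{-1}\,d\mu^0(w).
\end{equation}

\noindent{\bf Remark.} By lemma \ref{lem:uniq}, a solution $\mu$ for $\lambda+X_i$ is a function of $(\xi_j)_{j\ge i}$. It is measurable because its graph is a Borel set. By independence, for fixed $i$ and $\lambda$, almost surely
\begin{equation}\label{eq:null}
\xi_{i-1}\ne\int w^{-1}\,d\mu(w)\quad\mbox{if $\mu$ exists and its support avoids }0 .
\end{equation}

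\section{A space of entire functions}
\label{sec:space}

Let $\rho$ be the probability measure on $\mathbb C$ with density
$$\rho(\theta)=\frac1\pi\int e^{-|\theta-t|^2}dG(t)=\frac1\pi e^{-|\theta|^2+\chi(\theta)},\qquad\chi(\theta)=2a|{\rm Re}\,\theta|+o(|\theta|)\ \mbox{ as }|\theta|\to\infty,$$
and let $\cF$ be the Hilbert space of entire functions in $L^2(\rho)$. The transform $\cB u(\theta)=\int u(x)\varphi(x-\theta)\,dx$ is unitary from $L^2(\mathbb P)$ onto $\cF$. For a point mass $G$ this is the theorem of {\sc Bargmann (1961)}. The general case follows by integrating over $G$, since $\cB$ is injective. The reproducing kernel is $K(\theta,\bar t)$, where
\begin{equation}\label{eq:K}
K(\theta,t)=\int\frac{\varphi(x-\theta)\varphi(x-t)}{f(x)}\,dx,\qquad K(\theta,\bar\theta)\le Ce^{|\theta|^2+2a|\theta|}.
\end{equation}
The bound follows from $\varphi(x)/f(x)\le Ce^{a|x|}$.

From now on $m=2N\to\infty$, and we use two scales for the same points:
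$$\theta=z\sqrt m,\qquad t=w\sqrt m,\qquad\tau=z_\tau\sqrt m .$$
Functions and measures are referred to in either scale.

The letter $\omega$ denotes a monic polynomial in $\theta$ with real zeros. Let $\cF_\omega$ consist of the functions in $\cF$ that are divisible by $\omega$. Its orthogonal complement $V_\omega$ is spanned by the $K(\cdot,\tau)$ with $\omega(\tau)=0$, together with derivatives in $\tau$ at multiple zeros. Write the kernel of $\cF_\omega$ as $K_\omega(\theta,t)=\omega(\theta)\omega(t)k_\omega(\theta,t)$, and put
$$\sigma_\omega=\sqrt{k_\omega(0,0)},\qquad E_\omega=k_\omega(\cdot,0)/k_\omega(0,0),\qquad H_\omega=\sigma_\omega\,\omega E_\omega .$$
Then $H_\omega$ is the unit vector $F\in\cF_\omega$ that maximizes $(F/\omega)(0)$, and it spans $V_{\theta\omega}\ominus V_\omega$. Finally, for real arguments, define
$$v_\omega(w)=\frac{K_\omega(\cdot,t)}{H_\omega(t)},\qquad\kappa_\omega(z,w)=\frac{K_\omega(\theta,t)}{H_\omega(\theta)H_\omega(t)},\qquad e_\omega(w)=\frac{v_\omega(w)}{\|v_\omega(w)\|},$$
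and $r_\omega(z,w)=\langle e_\omega(z),e_\omega(w)\rangle$. Note that $\kappa_\omega(z,w)=\langle v_\omega(z),v_\omega(w)\rangle$, $v_\omega(0)=H_\omega$ and $\kappa_\omega(0,\cdot)=1$. Quotients are extended by continuity, and we drop the index $\omega$ from $\kappa$ and $r$ when it is clear.

\begin{lemma}\label{lem:tp}
On the real line $E_\omega>0$, and $\kappa$ is positive and totally positive of order two. In particular $\kappa(z,\cdot)$ increases for $z>0$ and decreases for $z<0$. If $w$ lies between $s$ and $w'$, then
\begin{equation}\label{eq:tp}
\kappa(s,w')\kappa(w,w)\le\kappa(s,w)\kappa(w,w'),\qquad\mbox{that is,}\qquad r(s,w')\le r(s,w)\,r(w,w').
\end{equation}
\end{lemma}
\pf The kernel $e^{\theta x}$ is extended totally positive, and by the composition formula so is $K$ ({\sc Karlin (1968)}). That is, a determinant of $K$ divided by the Vandermonde determinants of its two sets of arguments is positive, also when arguments coincide. Put the zeros of $\omega$ in both sets. Since $K_\omega$ is a Schur complement, the same property follows for $k_\omega$.\epf

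Call a sequence of polynomials $\omega$ {\it admissible} if the degrees are $m+O(1)$ and the zeros are uniformly $o(\sqrt m)$. The next lemma shows that the measure $|H_\omega|^2\rho$ then concentrates near $|z|=1$. Its second part uses a trace computation in the style of {\sc Berger and Shaw (1973)}.

\begin{lemma}\label{lem:conc}
Let $\omega$ be admissible.

\noindent(i) For $r<1$ there is a $c>0$ such that, for large $m$ and all $F\in\cF_\omega$,
$$\int_{|z|\le r}|F|^2d\rho\le e^{-cm}\|F\|^2,\qquad\sup_{|z|\le1/2}|F|\le e^{-cm}\|F\| .$$
For the second bound it suffices that the zeros lie in $|z|\le1/100$.

\noindent(ii) $\|zH_\omega\|\le1+o(1)$.
\end{lemma}
\pf By (\ref{eq:K}), $|F|\le e^{m/2+o(m)}\|F\|$ on $|z|=1$. If the zeros lie in $|z|\le\epsilon$, the maximum principle for $F/\omega$ gives
$$|F|\le\Big(\frac{|z|+\epsilon}{1-\epsilon}\Big)^me^{m/2+o(m)}\|F\|,\qquad|z|\le1 .$$
Part (i) follows, because $s^2e^{1-s^2}<1$ for $0\leq s<1$ and $51\sqrt e<99$.

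For (ii), represent $F=\cB u$ by $g=u\sqrt f\in L^2(dx)$. Then $F(\theta)=\int g\psi_\theta$ with $\psi_\theta=\varphi(\cdot-\theta)/\sqrt f$. The operator $\cA=d/dx+x+f'/(2f)$ satisfies $\cA\psi_\theta=\theta\psi_\theta$. So it leaves every $V_\omega$ invariant, and $\cA^*$ represents multiplication by $\theta$. For real $g\in V_\omega$, integration by parts gives
$$\|\cA^*g\|^2-\|\cA g\|^2=\int(1+\varsigma)g^2,\qquad\varsigma=1+(\log f)'' .$$
Here $\varsigma(x)$ is the posterior variance of $\theta$, which is the derivative of the posterior mean. Hence $0\le\varsigma\le a^2$ and $\int\varsigma\le2a$.

Let $\tau_1,\dots,\tau_d$ be the zeros of $\theta\omega$, with $\tau_d=0$. Orthonormalize the corresponding kernels to get $g_1,\dots,g_d$, so that $g_d$ represents $H_\omega$. In this basis $\cA$ is triangular with diagonal $(\tau_j)$. If $\Pi_j$ is the projection on the span of $g_1,\dots,g_j$, then
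\begin{align*}
\|\cA^*g_j\|^2-\tau_j^2&=\|(I-\Pi_j)\cA^*g_j\|^2\le\sum_{l\le j}\|(I-\Pi_j)\cA^*g_l\|^2\\
&=\sum_{l\le j}\big(\|\cA^*g_l\|^2-\|\cA g_l\|^2\big)=j+\sum_{l\le j}\int\varsigma g_l^2 .
\end{align*}
Since $2g'=\cA g-\cA^*g$, this first shows $\|g_j'\|^2\le\|\cA^*g_j\|^2\le Cm$. Now split each $g_l$ into its Fourier components below and above frequency $M$. By Bessel's inequality the squares of the low parts add up to at most $M/\pi$ at each point. Each high part has squared norm at most $Cm/M^2$. With $M=m^{2/3}$ we get $\sum_l\int\varsigma g_l^2=O(m^{2/3})$, so $\|\theta H_\omega\|^2\le m+O(m^{2/3})$.\epf

\begin{lemma}\label{lem:szego}
Let $\omega$ be admissible and let $\tau=o(\sqrt m)$ be real. On each compact subset of the disc $|z|<1$, the function $E_\omega$ eventually has no zeros, and uniformly
$$H_{(\theta-\tau)\omega}/H_\omega=(z-z_\tau)(1+o(1)),\qquad\kappa_\omega(z,w)\to\frac1{1-zw}.$$
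Moreover, eventually $|H_{(\theta-\tau)\omega}|\ge|H_\omega|/3$ for all real $z$ with $|z|\ge1/2$.
\end{lemma}
\pf By lemma \ref{lem:conc}(i), $\|zF\|\ge(1-\eta)\|F\|$ on $\cF_\omega$, with $\eta\to0$. Each $F\in\cF_\omega$ has an orthogonal decomposition $F=c_0H_\omega+zF_1$ with $F_1\in\cF_\omega$. Iterating gives
$$F=H_\omega\sum_{j<l}c_jz^j+z^lF_l,\qquad\sum_{j<l}(1-\eta)^{2j}|c_j|^2+(1-\eta)^{2l}\|F_l\|^2\le\|F\|^2 .$$
Evaluation of $F_l/\omega$ at a point is a continuous functional, so $F/\omega=\sigma_\omega E_\omega\sum_jc_jz^j$ for $|z|<1-\eta$. The choice $F=\omega$ shows that $E_\omega$ has no zeros there. For unit vectors $F$, the functions $F/H_\omega$ form a normal family, and the Taylor coefficients of any limit have $\ell^2$-norm at most one.

Apply this to $F=H_{(\theta-\tau)\omega}$. A limit $U$ has $U(0)=0$. The function $(z-z_\tau)H_\omega$ competes in the extremal problem defining $F$, and has norm at most $1+o(1)$. So $U'(0)\ge1$, which forces $U(z)=z$. The maximum principle gives the stated form.

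The functions $H_{\theta^j\omega}$, $j\ge0$, are an orthonormal basis of $\cF_\omega$. The coordinates of $v_\omega(w)$ in this basis are $(H_{\theta^j\omega}/H_\omega)(w)\to w^j$. By the first paragraph, applied to $F\in\cF_{\theta^l\omega}$, those with $j\ge l$ have $\ell^2$-norm $O((|w|/(1-\eta))^l)$. So the coordinates converge in $\ell^2$, also for complex $w$. This gives the limit of $\kappa_\omega$.

Finally, for $\tau\ne0$ the function $H_{(\theta-\tau)\omega}$ is a linear combination of $v_\omega(0)$ and $v_\omega(z_\tau)$. So its ratio to $H_\omega$ is monotone on $\R$ by lemma \ref{lem:tp}. This extends to $\tau=0$ by continuity. At $z=\pm1/2$ the ratio tends to $\pm1/2$.\epf

\begin{lemma}\label{lem:lip}
Let $\omega,\omega'$ have degree $m+O(1)$ and zeros in $|z|\le1/100$, and put $\delta=\sup_{|z|\ge1/2}|\omega/\omega'-1|$. For large $m$,
$$\sup_{w\in\R}\|e_\omega(w)-e_{\omega'}(w)\|\le C\delta .$$
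If both are admissible and $\delta\to0$, then $\sigma_{\omega'}E_{\omega'}/(\sigma_\omega E_\omega)\to1$ locally uniformly in $|z|<1$.
\end{lemma}
\pf We may assume $\delta$ is small. Multiplication by $R=\omega/\omega'$ maps $\cF_{\omega'}$ onto $\cF_\omega$. The function $RF-F$ is entire, so the maximum principle and lemma \ref{lem:conc}(i) give $\|RF-F\|\le2\delta\|F\|$. The vectors $e_\omega(w)$ and $e_{\omega'}(w)$ are the normalized representers of $F\mapsto(F/\omega)(w)$ and $F\mapsto(F/\omega')(w)$, and these functionals correspond under $R$. Their norms therefore have ratio $1+O(\delta)$, and $\langle F,e_{\omega'}(w)-e_\omega(w)\rangle=O(\delta)\|F\|$ on $\cF_{\omega'}$. Since $e_\omega(w)$ is within $O(\delta)$ of $\cF_{\omega'}$, the first claim follows. For the second, $RH_{\omega'}-H_\omega\in\cF_\omega$ has norm $o(1)$, so its ratio to $H_\omega$ tends to zero by lemma \ref{lem:szego}.\epf

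Write $H=\sigma\pi_N^2E$, without indices, for $\omega=\pi_N^2$. Say that an admissible $\omega$ is {\it of type $i$} if $\omega/(\theta^i\pi_N^2)\to1$ uniformly on $|z|\ge r$ for each $r>0$. Adding or removing a linear factor with zero $o(\sqrt m)$ changes the type by one. By interlacing of zeros, $\pi_{N+j}^2$ is of type $2j$. The last two lemmas give, for $\omega$ of type $i$,
\begin{equation}\label{eq:type}
\sigma_\omega E_\omega=(1+o(1))\,m^{-i/2}\sigma E\quad\mbox{locally uniformly in }|z|<1 .
\end{equation}

\begin{lemma}\label{lem:E}
We have $\log E=O(\sqrt m)$ locally uniformly in $|z|<1$, and $E\to1$ uniformly for bounded $\theta$. For fixed $j$, $\Delta_{N+j}\sim m^{-j}\sigma\gamma_{N+j}$. Consequently
\begin{equation}\label{eq:thr}
n_{k+1}/n_k\sim4k^2/\alpha_k^4\to\infty,\qquad\log n_k=2k\log\frac{8k}{ea^2}+o(k).
\end{equation}
\end{lemma}
\pf Let $\theta'=u(1-\eta/\sqrt m)\theta$ with $|u|=1$ and $\eta>0$. Since $\sum t_j=o(N)$, we have $\log|\pi_N^2|=m\log|\theta|+o(\sqrt m)$ on $|z|\ge1/3$. So on $|z|\ge1/2$,
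$$\log\frac{|\pi_N(\theta)|^4\rho(\theta)}{|\pi_N(\theta')|^4\rho(\theta')}\le(2\eta+o(1))\sqrt m-\frac{\eta|\theta|^2}{\sqrt m}+\chi(\theta)-\chi(\theta')\le M\sqrt m .$$
For $\eta=1$ we can take $M$ to be a constant independent of $u$. For $u=-1$ and large $m$ we can take $M=3\eta$. By lemma \ref{lem:conc}(i), replacing $h(\theta)$ by $h(\theta')$ multiplies $\|\pi_N^2h\|^2$ by at most $4e^{M\sqrt m}$. By lemma \ref{lem:szego}, $\sup_h|h(\theta)|/\|\pi_N^2h\|$ is of exact order $\sigma|E(\theta)|$ on $|z|\le r<1$. Hence $|E(\theta')|^2\le Ce^{M\sqrt m}|E(\theta)|^2$ there.

Put $L(z)=m^{-1/2}\log E$, so $L(0)=0$. Each circle $|z|=r$ contains a point where ${\rm Re}\,L\le0$. The case $\eta=1$ therefore bounds ${\rm Re}\,L$ from above on smaller discs, and the functions $L$ are locally uniformly bounded. The case $u=-1$, with $\eta$ arbitrarily small, shows that every limit is even. So $L'(0)\to0$, and $\log E(\theta)=L'(0)\theta+O(|\theta|^2/\sqrt m)\to0$ for bounded $\theta$.

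With $\omega=\pi_{N+j}^2$, the number $\Delta_{N+j}$ is the norm of the projection of $1=\int K(\cdot,t)\,dG(t)$ on $\cF_\omega$. Thus $\Delta_{N+j}^2=\iint K_\omega\,dG\,dG\sim(\int H_\omega\,dG)^2$, and (\ref{eq:type}) applies. In particular $\Delta_k/\Delta_{k-1}\sim\alpha_k^2/(2k)$. Together with (\ref{eq:nik}) this gives (\ref{eq:thr}).\epf

\section{Linearizing the directional derivative}
\label{sec:lin}

Put $\lambda_k=\sqrt n\,\Delta_k$. In this section and the next, $n$ and $N$ tend to infinity in such a way that
\begin{equation}\label{eq:regime}
\lambda_N\to\lambda\in[0,\infty),\qquad\lambda_{N-1}\to\infty .
\end{equation}
Then $\log n\sim m\log m$ and $\lambda_N\ge m^{-C}$. We write $\beta(F)=\sqrt n\int F\,d(\hG-G)$.

\begin{lemma}\label{lem:lin}
With probability tending to one, for all $u$,
\begin{equation}\label{eq:crude}
|\beta(\cB u)|\le m^2\|\cB u\|+n^{-1/3}\sup_x|u(x)|e^{-10\sqrt m|x|}.
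\end{equation}
For fixed $B$ there is, on an extended probability space, a centered Gaussian entire function $W$ with covariance $K-1$ on $\R^2$ such that, with probability tending to one,
\begin{equation}\label{eq:lin}
\sup_{|z|\le B}\big|D(\theta)-W(\theta)+\beta(K(\theta,\cdot))\big|\le n^{-1/8}.
\end{equation}
\end{lemma}
\pf Let $x_n=4\sqrt{\log n}$. We may assume that the sample, and so the support of $\hG$, lies in $|x|\le x_n/2$. Since $m=o(\log n)$, a function bounded by $e^{Cm+C\sqrt m|x|}$ is $n^{o(1)}$ on $|x|\le x_n$, and its integral against $f+\hat f$ over $|x|>x_n$ is $O(1/n)$. So all integrals can be restricted to $|x|\le x_n$. Now (\ref{eq:crude}) follows from (\ref{eq:hell}), the Cauchy--Schwarz inequality and
$$|\hat f-f|\le2\sqrt f\,\Big|\sqrt{\hat f}-\sqrt f\Big|+\Big(\sqrt{\hat f}-\sqrt f\Big)^2 .$$

Put $u_\theta=\varphi(\cdot-\theta)/f$, $R=\hat f/f$, $S=\min(R,2)-1$ and $\psi=1/R-1+S$. Then $\psi\ge0$, and
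$$D(\theta)/\sqrt n=(\mathbb P_n-\mathbb P)u_\theta-\mathbb P_n(u_\theta S)+\mathbb P_n(u_\theta\psi).$$
Both $S^2$ and $|R-1-S|$ are at most $6(\sqrt R-1)^2$. On $|x|\le x_n$, the functions $S$ and $u_\theta S$ therefore lie, with probability tending to one, in a fixed class with bound $n^{o(1)}$, second moments $n^{-1+o(1)}$ and $n^{-1}$-entropy $O(\log^2n)$ for the supremum norm. By Bernstein's inequality, $\mathbb P_n-\mathbb P$ is uniformly at most $n^{-1+o(1)}$ on this class. Hence $\mathbb P_n(u_\theta S)$ differs by at most $n^{-1+o(1)}$ from $\mathbb P(u_\theta(R-1))=\beta(K(\theta,\cdot))/\sqrt n$. Integrating (\ref{eq:D}) over $G$ gives $\mathbb P_n(1/R)\le1$, and $\mathbb PS\le0$. So $\mathbb P_n\psi\le(\mathbb P_n-\mathbb P)S\le n^{-1+o(1)}$, and the last term is negligible as well.

It remains to couple $\sqrt n(\mathbb P_n-\mathbb P)u_\theta$ with $W$. Expand $u_\theta$ in powers of $z/(2B)$. The coefficients have third absolute moments at most $n^{o(1)}$, uniformly. The terms beyond order $\log n$ contribute $o_p(n^{-1/2})$ to either process. For the others we use Yurinskii's coupling ({\sc Pollard (2002)}, chapter 10). It states that a sum of independent centered vectors $Y_i\in\R^d$ can be placed within $3\delta$ of a normal vector with the same covariance, except with probability $Cb(1+|\log b|/d)$, where $b=d\delta^{-3}\sum\mathbb E|Y_i|^3$. With $\delta=n^{-1/7}$ we have $b\to0$.\epf

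A real $F\in V_\omega$ is a finite combination of kernels and their derivatives. For an analytic function $U$, let $U[F]$ be the same combination of values and derivatives of $U$. If $U\in\cF$, then $U[F]=\langle U,F\rangle$.

\begin{lemma}\label{lem:cons}
There is a constant $B_0>1$ such that the following hold with probability tending to one, for all $\omega$ of degree at most $2m$ and all real $F\in V_\omega$.

\noindent(i) If the zeros of $\omega$ lie in $|z|\le B_0$, then $|D[F]-W[F]+\beta(F)|\le3n^{-1/8}\|F\|$.

\noindent(ii) If they lie in $|z|\le1$, then $|\beta(F)|\le2m^2\|F\|$ and $\sqrt n\int_{|z|>B_0}|F|\,d\hG\le e^{-m}\|F\|$.

\noindent(iii) For fixed $A\ge2a$ and $l\ge2$, and all polynomials $P$ of degree at most $m-l$,
$$|\beta(\sigma PE)|\le C_{A,l}\,m^{2-l/2}\sup_{|\theta|=A}|P/\pi_N^2| .$$
\end{lemma}
\pf Let the zeros $\tau_i$ lie in $|z|\le b$, and let $|U|\le M$ on $|z|\le3b+4$. Consider Newton's form of the polynomial interpolating $U$ at the $\tau_i$. By Cauchy's formula its $j$th coefficient is at most $\frac32M((2b+4)\sqrt m)^{-j}$. Also $\|\prod_{i\le j}(\theta-\tau_i)\|\le(b\sqrt m+a+\sqrt j)^j\le((b+2)\sqrt m)^j$. So this polynomial has norm at most $3M$, and $|U[F]|\le3M\|F\|$. Applied to the error in (\ref{eq:lin}), with $B=3B_0+4$, this gives (i).

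Applied with $b=1$ to $\theta\mapsto u_\theta(x)$, it shows that $F=\cB u$ with
\begin{equation}\label{eq:growth}
|u(x)|+|F(x)|\le e^{Cm+8\sqrt m|x|}\|F\|,\qquad x\in\R .
\end{equation}
The first part of (ii) follows from (\ref{eq:crude}). Next let $F_0=z^{2m}\cosh(8mz)$. Then $F_0=\cB u_0$ with $u_0(x)=\int F_0(x+iy)\varphi(y)\,dy$, which is bounded by $e^{Cm+10\sqrt m|x|}$. Also $\sqrt n\int F_0\,dG\to0$. So (\ref{eq:crude}) gives $\sqrt n\int F_0\,d\hG\le e^{Cm}$. On $|z|>B_0$ we have $|F|\le e^{Cm}B_0^{-2m}F_0\|F\|$, and (ii) follows for large $B_0$.

For (iii), note that by (\ref{eq:CD}) a polynomial $p$ of degree less than $N$ satisfies
\begin{equation}\label{eq:pf}
\frac p{p_N}=\sum_j\frac{c_j}{\theta-t_j},\qquad\sum_j|c_j|\le a\|p\|_{L^2(G)} .
\end{equation}
Let the supremum in (iii) be $1$. Factor each monomial of $P$ into two of degree less than $N$. Then (\ref{eq:pf}) writes $\sigma PE$ as a combination of the functions $H/((\theta-t_i)(\theta-t_j))$, with coefficients of total size $e^{O(m)}$. If $\cB u(\tau)=0$, then $\cB u/(\theta-\tau)=\cB\tilde u$, where $\tilde u$ solves Stein's equation:
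$$\tilde u(x)=\int_0^\infty u(x+s)e^{-(x-\tau)s-s^2/2}ds=-\int_{-\infty}^0u(x+s)e^{-(x-\tau)s-s^2/2}ds .$$
Use the first form for $x\ge\tau$ and the second for $x<\tau$. Two such divisions, starting from (\ref{eq:growth}), give $\sigma PE=\cB u$ with $|u|\le e^{Cm+8\sqrt m|x|}$. On $|z|\ge1/2$ we have $|\sigma PE|\le Cm^{-l/2}|H|$. By the maximum principle and lemma \ref{lem:conc}(i), $\|\sigma PE\|\le Cm^{-l/2}$. Now apply (\ref{eq:crude}).\epf

We will use polynomials $\omega$ that depend on the data, so the noise has to be controlled uniformly. For each $i\in\mathbb Z$ fix a deterministic sequence $\omega_i$ of type $i$. Let $\Omega_i$ be the set of $\omega$ with zeros in $|z|\le1/100$ and with $|\omega/\omega_i-1|\le1/2$ on $|z|\ge1/4$. For $s\in(-1,1)$, let $\mathcal Y_{i,s}$ consist of $0$ and the vectors $r_\omega(s,w)e_\omega(w)$ with $\omega\in\Omega_i$ and $w\in\R$.

\begin{lemma}\label{lem:noise}
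For fixed $i$ and $s$,
$$Z_{i,s}=\sup_{y\ne y'\in\mathcal Y_{i,s}}\frac{|W[y]-W[y']|}{\|y-y'\|^{1/2}}=O_p(1).$$
\end{lemma}
\pf The functions $\omega/\omega_i$ are analytic and bounded on $|z|>1/4$. Truncating their Laurent series shows that they have $\epsilon$-entropy $O(\log^2(1/\epsilon))$ for the supremum norm on $|z|\ge1/2$. For fixed $\omega$, write $y(w)=r(s,w)e_\omega(w)$. If $w$ lies between $s$ and $w'$, then (\ref{eq:tp}) gives $\|y(w)-y(w')\|^2\le r(s,w)^2-r(s,w')^2$. So this curve is covered by $O(\epsilon^{-2})$ balls of radius $\epsilon$. By lemma \ref{lem:lip}, $\mathcal Y_{i,s}$ has entropy $O(\log^2(1/\epsilon))$, uniformly in $n$. Since $W[y]$ has variance at most $\|y\|^2$, Dudley's entropy bound makes the expected modulus of continuity at distance $\delta$ of order $\delta\log(4/\delta)$. Now sum over dyadic $\delta$.\epf

The covariance of $W[F]$ and $W[F']$ is $\langle F,F'\rangle-\int F\,dG\int F'dG$. On $\cF_{\omega_i}$ the last term is negligible, by lemma \ref{lem:conc}(i). The coordinates found in the proof of lemma \ref{lem:szego}, together with lemma \ref{lem:lip}, show that the variables $W[v_{\omega_i}(s)]$ converge jointly in distribution to the $X_i(s)$.

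We now pass to an almost sure representation. Consider the $Z_{i,s}$ and $W[v_{\omega_i}(s)]$ for all $i$ and rational $s$, and the indicators of the events in lemmas \ref{lem:lin} and \ref{lem:cons}. Every subsequence has a further subsequence along which this countable family converges in distribution. By Skorohod's theorem we may assume that it converges almost surely. Fix a sample point where this is so, where (\ref{eq:null}) holds for $\lambda+X_0$ and all $X_i$, and where $(\xi_j)_{j\ge0}$ is unbounded. Since $v_\omega(z)=\kappa(z,z)r(0,z)e_\omega(z)$, lemmas \ref{lem:szego} and \ref{lem:lip} and the boundedness of $Z_{i,0}$ give
\begin{equation}\label{eq:noise}
W[v_\omega(z)]\to X_i(z)\quad\mbox{locally uniformly on $(-1,1)$, for every $\omega$ of type }i .
\end{equation}
The remaining arguments are deterministic. We pass freely to subsequences that depend on the sample point. This is harmless, because the final limits do not depend on the subsequence.

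\section{Counting the support points}
\label{sec:count}

For a set $T$ of support points let $\pi_T=\prod_{\tau\in T}(\theta-\tau)$. An index $T$ on $H,E,\sigma,v$ stands for $\omega=\pi_T^2$. On the $z$-scale define the positive measures
$$d\mu_T=\sqrt n\,H_T\,d\hG,\qquad d\nu_T=\sqrt n\,H_T\,dG,$$
and call $\lambda_T=\nu_T(\R)$ the {\it drift} of $T$. We first find all but a bounded number of the central support points.

\begin{lemma}\label{lem:core}
There are a constant $r$ and sets $T_0$ of $N-r$ support points in $[-a-o(1),a+o(1)]$ such that $\lambda_{T_0}\le m^C$ and
\begin{equation}\label{eq:core}
\log\big(\theta^r\pi_{T_0}/\pi_N\big)=O(1/|\theta|)\quad\mbox{uniformly on }|\theta|\ge2a .
\end{equation}
\end{lemma}
\pf Put $k=N-r+1$, and let $p$ have degree at most $k$ and norm one in $L^2(G)$. By (\ref{eq:pf}), $|p^2/\pi_N^2|\le1/\gamma_N$ on $|\theta|=2a$. Since $\sqrt n\sigma\gamma_N\sim\lambda_N\ge m^{-C}$, lemma \ref{lem:cons}(iii) gives, for $r$ large enough,
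\begin{equation}\label{eq:gram}
\Big|\int\theta^jp^2E\,d(\hG-G)\Big|\le m^{-3},\qquad j=0,1 .
\end{equation}
So the positive measure $E\,d\hG$ has more than $k$ support points. Let $\pi$ be its $k$th monic orthogonal polynomial, with zeros $s_1<\dots<s_k$. These zeros are the minimax values of the quotient $\int\theta p^2E\,d\hG/\int p^2E\,d\hG$ over polynomials of degree less than $k$. By (\ref{eq:gram}) they are within $O(m^{-3})$ of the Gauss nodes of $E\,dG$.

To remove the factor $E$, let $t_j,w_j,\ell_j$ be the Gauss nodes, weights and Lagrange polynomials of $E^xdG$, $0\le x\le1$. The formula for the derivative of an eigenvalue gives
$$\frac{dt_j}{dx}=\frac1{w_j}\int\ell_j^2(\theta)(\theta-t_j)\big(\log E(\theta)-\log E(t_j)\big)E^xdG .$$
By (\ref{eq:CD}) for this measure, $\sum_j|dt_j/dx|\le a^2\sup_{[-a,a]}|(\log E)'|\to0$. So the distances from the $s_j$ to the corresponding zeros of $\pi_k$ add up to $o(1)$.

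Each interval $(s_j,s_{j+1})$ contains a support point, because $\pi^2/((\theta-s_j)(\theta-s_{j+1}))$ has integral zero. Choose one in each to form $T_0$. Distances between interlacing points add up to $O(1)$. Applying this to $T_0$ and the $s_j$, and to the zeros of $\pi_k,\dots,\pi_N$, gives (\ref{eq:core}).

By interlacing, $\pi_{T_0}$ is a convex combination of the polynomials $\pi/(\theta-s_j)$. Markov's inequality and (\ref{eq:nik}) give $\int\pi_{T_0}^2dG\le m^C\int\pi^2dG$. By (\ref{eq:gram}) and the minimality of $\pi$, the last integral is $O(\gamma_k)$. The bound on the drift follows from (\ref{eq:type}).\epf

Call a sequence of sets $T$ {\it central} if it consists of $T_0$ and a fixed number of further support points, all $o(\sqrt m)$. Then $\pi_T^2$ is of type $i=2(|T|-N)$. Since $D$ is divisible by $\pi_T^2$, we have $D[v_T(z)]=(D/H_T)(z)$. Lemma \ref{lem:cons}(i) gives, uniformly for real $|z|\le B_0$,
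\begin{equation}\label{eq:red}
\frac D{H_T}(z)=W[v_T(z)]+\int\kappa(z,w)\,d(\nu_T-\mu_T)(w)+o\Big(\sqrt{\kappa(z,z)}\Big).
\end{equation}
The left side is nonpositive and vanishes at the atoms of $\mu_T$.

\begin{lemma}\label{lem:limit}
Let $T$ be central. Then $\mu_T(\R)=O(1+\lambda_T)$. If $\lambda_T\to\infty$, then $\mu_T/\lambda_T\to\delta_0$ weakly. If $\lambda_T\to\lambda'<\infty$, then $\mu_T$ converges weakly to a solution $\mu$ of the majorant problem for $\lambda'+X_i$. In that case $D/H_T$ converges locally uniformly on $(-1,1)$ to an analytic function that is not identically zero.
\end{lemma}
\pf Let $0\le s\le s'<1$ with $s$ rational, and let $w_1$ be the first atom of $\mu_T$ in $[s',\infty)$, if there is one. If $w_1>B_0$, then $\int_{w\ge s'}\kappa(s,w)\,d\mu_T\to0$ by lemma \ref{lem:cons}(ii). Otherwise use (\ref{eq:tp}), the positivity of $\kappa$, and (\ref{eq:red}) at $z=w_1$:
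\begin{align*}
\int_{w\ge s'}\kappa(s,w)\,d\mu_T(w)&\le\frac{\kappa(s,w_1)}{\kappa(w_1,w_1)}\int\kappa(w_1,w)\,d\mu_T(w)\\
&\le\sqrt{\kappa(s,s)}\Big(Z_{i,s}\sqrt{r(s,w_1)}+(1+2\lambda_T)\,r(s,w_1)\Big).
\end{align*}
Moreover
$$r(s,w_1)\le r(s,s')\to\frac{\sqrt{(1-s^2)(1-s'^2)}}{1-ss'} .$$
The same holds on the negative half-line. The case $s=s'=0$ bounds the total mass.

Let $s'\uparrow1$, and note that $\kappa(z,w)\le\kappa(s,w)$ for $z\le s$ and $w>0$. We see that $\mu_T/(1+\lambda_T)$ is asymptotically tight in $(-1,1)$, and that its tails contribute arbitrarily little to (\ref{eq:red}), locally uniformly in $z$. So we may pass to the limit in (\ref{eq:red}), using lemma \ref{lem:szego} and (\ref{eq:noise}). Each support point of a limit measure is a limit of atoms, so equality holds there.

For bounded drift, every limit of $\mu_T$ thus solves the stated problem. For unbounded drift, every limit of $\mu_T/\lambda_T$ solves the problem for the constant $1$, as does $\delta_0$. Lemma \ref{lem:uniq} gives convergence in both cases. Finally, $\lambda'+X_i(z)-\int(1-zw)^{-1}d\mu(w)$ has unbounded Taylor coefficients, so it is not zero.\epf

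We also need the equations that belong to the points of $T$ themselves. Remove a fixed number $l$ of linear factors from $\pi_T^2$, one at a time. Call the resulting polynomials $\omega^{(1)},\dots,\omega^{(l)}$, and put $H^{(j)}=H_{\omega^{(j)}}$. By lemma \ref{lem:szego}, $H^{(j)}/H_T\to z^{-j}$ locally uniformly in $0<|z|<1$, and $|H^{(j)}|\le3^jH_T$ for real $|z|\ge1/2$. Also
$$D[H^{(j)}]=(D/H_T)(0)\cdot(H_T/H^{(j)})(0)=o(1+\lambda_T).$$
So lemma \ref{lem:cons}(i) and (\ref{eq:noise}) give
\begin{equation}\label{eq:low}
\beta(H^{(j)})=\xi_{i-j}+o(1+\lambda_T),\qquad1\le j\le l .
\end{equation}
Suppose $F$ is entire and divisible by $\omega^{(l)}$, and $F/H_T$ is bounded on $|z|=3/4$. Then $F/H^{(l)}$ is analytic and bounded in this disc. Subtracting a bounded multiple of $H^{(l)}$ makes $F$ divisible by $\omega^{(l-1)}$. Continuing in this way we obtain
\begin{equation}\label{eq:exp}
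F=\sum_{j=1}^lc_jH^{(j)}+H_TU,
\end{equation}
with bounded $c_j$, and with $U$ analytic and bounded on $|z|\le3/4$.

\begin{lemma}\label{lem:final}
Along a subsequence there are a central $T$ and an $r_0>0$ such that $\lambda_T$ converges to a finite limit and all support points outside $T$ have $|z|\ge r_0$.
\end{lemma}
\pf Start with $T=T_0$, and suppose $\lambda_T\to\infty$. Let $\tau$ be a support point outside $T$ of smallest modulus. By lemma \ref{lem:limit}, $z_\tau\to0$. So $T'=T\cup\{\tau\}$ is central, and by lemma \ref{lem:szego}
\begin{equation}\label{eq:drop}
\lambda_{T'}\le(1+o(1))\lambda_T(|\tau|+a)^2/m .
\end{equation}
If $|\tau|\le2a$, the drift is multiplied by $O(1/m)$ and we continue with $T'$. Since $\lambda_{T_0}\le m^C$, this can happen only a bounded number of times.

If $|\tau|>2a$, we claim that $\lambda_{T'}$ is bounded. Suppose that it tends to infinity, so that $\mu_{T'}/\lambda_{T'}\to\delta_0$. Let $\beta_{\rm in}$ be $\beta$ with the integral restricted to $|z|\le1/2$. Apply (\ref{eq:exp}) for $T'$ to $F=H_T\cdot(z^2-z_\tau^2/2)$. By (\ref{eq:low}) and $\mu_{T'}(|z|>1/2)=o(\lambda_{T'})$, we have $\beta_{\rm in}(H^{(j)})=o(\lambda_{T'})$. Also
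$$\beta_{\rm in}(H_{T'}U)=\int_{|w|\le1/2}U\,d(\mu_{T'}-\nu_{T'})=o(\lambda_{T'}).$$
So $\beta_{\rm in}(F)=o(\lambda_{T'})$. But $F\ge0$ at all support points, while $F\le-H_Tz_\tau^2/4$ on $[-a,a]$. Hence $\beta_{\rm in}(F)\ge\lambda_Tz_\tau^2/4\ge\lambda_{T'}/10$ by (\ref{eq:drop}). This is a contradiction.

We now have a central $T$ with convergent drift. If along a subsequence another support point has $z\to0$, add it to $T$. The drift stays bounded by (\ref{eq:drop}), and the limit of $D/H_T$ is divided by $z^2$. That limit is analytic and not identically zero, so the process stops.\epf

Fix such a $T$, with $\lambda_T\to\lambda'$ and $\mu_T\to\mu$. Let $\beta_T$ be $\beta$ with $\hG$ replaced by its restriction to $T$, and put
$$\zeta_0=-\lambda',\qquad\zeta_j=\xi_{i-j}-\int w^{-j}d\mu(w)\quad(j\ge1).$$

\begin{lemma}\label{lem:test}
Let $F$ be entire with $|F|\le m^C|H|$ on some fixed circle $|\theta|=A\ge2a$. If $F/H_T\to z^{-j}$ uniformly on $|z|=3/4$, where $j\ge0$, then $\beta_T(F)\to\zeta_j$.
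\end{lemma}
\pf Let $T_1\subset T_0$ have $N-r_1$ points, and let the polynomial $P$ interpolate $F/(\sigma E)$ at the zeros of $\pi_{T_1}^2$. Hermite's formula reads
$$\frac{P(\theta)}{\pi_{T_1}^2(\theta)}=\frac1{2\pi{\rm i}}\oint_{|\tau|=A}\frac{F(\tau)}{\sigma E(\tau)\pi_{T_1}^2(\tau)}\,\frac{d\tau}{\theta-\tau},\qquad|\theta|>A .$$
By (\ref{eq:core}), $P/\pi_N^2=O(m^C)$ on $|\theta|=2A$, with an exponent that does not depend on $r_1$. The degree of $P$ is less than $m-2r_1$. For a large constant $r_1$ we therefore have $\beta(\sigma PE)\to0$ by lemma \ref{lem:cons}(iii), and $|\sigma PE|\le m^{-3}|H|$ on $|z|\ge\min(r_0,3/4)$. Since $\sqrt n\int H\,d\hG=O(m^2)$ by lemma \ref{lem:cons}(ii), also $\beta_T(\sigma PE)\to0$.

So we may replace $F$ by $F-\sigma PE$ and use (\ref{eq:exp}), with $l\geq j$. Put $c_0=U(0)$. Comparing Laurent coefficients on $|z|=3/4$ shows that $c_j\to1$ and that the other $c_{j'}$ tend to zero. Now $\beta_T(H_TU)=-\int U\,d\nu_T=c_0\zeta_0+o(1)$, and by (\ref{eq:low})
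$$\beta_T(H^{(j')})=\beta(H^{(j')})-\int\frac{H^{(j')}}{H_T}\,d\mu_T\to\zeta_{j'} .$$
\epf

\begin{theorem}\label{th:count}
For each $\lambda\ge0$, almost surely $\mu^\lambda$ exists and its support avoids $0$. Assume (\ref{eq:regime}), and let $T$ consist of the $N$ support points nearest to the origin. Then
$$\max_{\theta\in T}|\theta|=o_p(\sqrt N),\qquad\max_{\theta\in{\rm supp}\,\hG\setminus T}|\theta|^{-1}=O_p(1/\sqrt N),$$
and, for the vague topology on $(-1,1)$,
$$\sqrt n\sum_{\theta\notin T}H(\theta)\,\hG\{\theta\}\,\delta_{\theta/\sqrt{2N}}\ \stackrel{d}{\longrightarrow}\ \mu^\lambda .$$
\end{theorem}
\pf Let $T$ be the set of lemma \ref{lem:final}, and $J=|T|$. Since $\int\pi_T^2dG\ge\gamma_J$, (\ref{eq:type}) and lemma \ref{lem:E} give $\lambda_T\ge(1+o(1))\lambda_J$. So $J\ge N$. Apply lemma \ref{lem:test} with $j=0$ to $F=\sigma_TE_T\pi_J^2\ge0$. It gives
$$-\lambda'+o(1)=\beta_T(F)\ge-\sqrt n\int F\,dG=-(1+o(1))\lambda_J .$$
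Hence $\lambda'=\lim\lambda_J$, which is $\lambda$ if $J=N$ and $0$ if $J>N$.

Suppose $J>N$, and take $F=m\sigma_TE_T\pi_{J-1}^2\ge0$. Then $\sqrt n\int F\,dG\sim\lambda_{J-1}$ is bounded, and $\beta_T(F)\to\zeta_2$. So $\sqrt n\int_TF\,d\hG$ is bounded too. Since $z\to0$ uniformly on $T\cup[-a,a]$, we get $\zeta_1=\lim\beta_T(zF)=0$. As $\mu$ solves the problem for $X_i$, this contradicts (\ref{eq:null}).

Thus $J=N$ and $\mu=\mu^\lambda$. The convergence follows because $H/H_T\to1$ locally uniformly in $0<|z|<1$. Existence holds for every $\lambda$ because (\ref{eq:regime}) can be realized: take $n=\lceil\lambda^2/\Delta_N^2\rceil$ if $\lambda>0$, and $n=\lceil n_N\rceil$ if $\lambda=0$.\epf

\section{The ML estimator as a quadrature rule}
\label{sec:main}

The following deterministic lemma recognizes an approximate quasi-Gauss rule. Its proof uses the linear fractional parametrization familiar from the moment problem ({\sc Akhiezer (1965)}).

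\begin{lemma}\label{lem:quad}
Fix $A\ge9a$ and let $k\to\infty$. Let $\hat\Gamma$ be a positive measure with $k$ atoms $\hat\theta_1<\dots<\hat\theta_k$ in $[-A/2,A/2]$. Put $\hat\pi=\prod_j(\theta-\hat\theta_j)$, $\hat\gamma=\int\hat\pi^2dG$ and $c=\sum_j(\hat\theta_j-t_j)$. Let $h=\hat\pi^2\hat E$, where $\hat E\to1$ uniformly on $|\theta|\le A$. Suppose that uniformly on $|\tau|=A$ we have $\log|\hat\pi/\pi_k|=O(1)$ and, for some numbers $b$,
$$\Psi(\tau):=\int\frac{h(\tau)-h(\theta)}{\tau-\theta}\,d(\hat\Gamma-G)(\theta)=b+o(|b|+\hat\gamma).$$
Then $c=O(1)$ and $c=b/\gamma_{k-1}+o(1)$. There is a function $\tilde c$ with $\tilde c-c\to0$ and $\tilde c\,'\to0$ uniformly on $[-A/2,A/2]$, such that $\hat\theta_j=t_j(\tilde c(\hat\theta_j))$. Moreover
$$\sum_j|\hat\theta_j-t_j(c)|\to0,\qquad\max_j\Big|\frac{\hat\Gamma\{\hat\theta_j\}}{\Lambda_k(\hat\theta_j)}-1\Big|\to0,$$
and eventually, for all polynomials $P$ of degree at most $k$,
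\begin{equation}\label{eq:mom}
\Big|\int P\,d(\hat\Gamma-G)\Big|\le e^{-k}\sup_{[-a,a]}|P| .
\end{equation}
\end{lemma}
\pf Since $\hat\pi/\pi_k=1-c/\tau+\cdots$ is bounded on the circle, $c=O(1)$. Let $S(\tau)=\int(\tau-\theta)^{-1}d(\hat\Gamma-G)$. Then $\Psi=hS+\int(\tau-\theta)^{-1}h\,dG$. So on the circle
\begin{equation}\label{eq:S}
\hat\pi(\tau)^2S(\tau)=b-\int\frac{\hat\pi^2(\theta)}{\tau-\theta}\,dG(\theta)+O(\epsilon),\qquad\epsilon=o(|b|+\hat\gamma).
\end{equation}
For a polynomial $p$ we have $\int\hat\pi p\,dG=-(2\pi{\rm i})^{-1}\oint\hat\pi pS$. If $p$ has degree less than $k$, the integral term in (\ref{eq:S}) does not contribute, by its decay at infinity. The choices $p=\pi_{k-1}$ and $p=\hat\pi-\pi_k$ give
$$c\gamma_{k-1}=b+O(\epsilon),\qquad\hat\gamma-\gamma_k=cb+O(\epsilon).$$
It follows that $|b|+\hat\gamma=O(\gamma_{k-1})$ and $c=b/\gamma_{k-1}+o(1)$. By (\ref{eq:nik}), $S=O((a/A)^{2k})$ on the circle, where also $|P|\le(3A/a)^k\sup_{[-a,a]}|P|$. Cauchy's formula gives (\ref{eq:mom}).

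Write the Cauchy transforms of $\Gamma_k$ and $\hat\Gamma$ as $\varpi_k/\pi_k$ and $\hat\varpi/\hat\pi$. Since $\varpi_k\pi_{k-1}-\varpi_{k-1}\pi_k=\gamma_{k-1}$, there are real polynomials $P_1,P_2$ with
$$\hat\pi=P_1\pi_k-P_2\pi_{k-1},\qquad\hat\varpi=P_1\varpi_k-P_2\varpi_{k-1}.$$
By exactness of the Gauss rule,
$$\gamma_{k-1}P_2=\hat\varpi\pi_k-\hat\pi\varpi_k=\frac{\pi_k}{\hat\pi}\,\hat\pi^2S+\frac{\hat\pi}{\pi_k}\int\frac{\pi_k^2(\theta)}{\tau-\theta}\,dG(\theta).$$
Insert (\ref{eq:S}) and apply Cauchy's formula inside the circle. Terms that are analytic outside and vanish at infinity drop out, leaving $P_2=c+o(1)$ on $|\tau|\le3A/4$. The same argument for $P_1=\hat\pi/\pi_k+P_2\pi_{k-1}/\pi_k$ gives $P_1=1+o(1)$ on $|\tau|\le2A/3$.

Put $\tilde c=P_2/P_1$. The atoms solve $\pi_k/\pi_{k-1}=\tilde c$. Since $|\tilde c\,'|<1$, each branch holds at most one of them, so $\hat\theta_j=t_j(\tilde c(\hat\theta_j))$. If $|\tilde c-c|\le\eta$, then
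$$\sum_j|\hat\theta_j-t_j(c)|\le\sum_j\big(t_j(c+\eta)-t_j(c-\eta)\big)=2\eta .$$
Finally, the residue of $\hat\varpi/\hat\pi$ at an atom is $1/\{p_{k-1}^2((\pi_k/\pi_{k-1})'-\tilde c\,')\}=(1+o(1))\Lambda_k$.\epf

We come to the main result. By (\ref{eq:thr}), every sequence of sample sizes has a subsequence to which it applies.

\begin{theorem}\label{th:main}
Assume A1. Let $n$ and $k$ tend to infinity such that
$$\sqrt{n_k/n}\to s\in[0,\infty),\qquad n/n_{k+1}\to0 .$$
Let $\hat\theta_1<\dots<\hat\theta_k$ be the $k$ support points of $\hG$ nearest to the origin, and put $c_n=\sum_j(\hat\theta_j-t_j)$. Then, in probability,
$$\sum_{j=1}^k|\hat\theta_j-t_j(c_n)|\to0,\qquad\max_{j\le k}\Big|\frac{\hG\{\hat\theta_j\}}{\Lambda_k(\hat\theta_j)}-1\Big|\to0,$$
and the smallest modulus of the other support points tends to infinity. Their total mass is at most $e^{-k}$ with probability tending to one. Moreover
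$$c_n\ \stackrel{d}{\longrightarrow}\ s\,\zeta ,$$
with $\zeta$ as in (\ref{eq:zeta}). In particular, if $n_k\ll n\ll n_{k+1}$ and $A>a$, then with probability tending to one $\hG$ has exactly $k$ support points in $[-A,A]$, and the sum of their distances to the Gauss nodes of $G$ is $o_p(1)$.
\end{theorem}
\pf We have $\lambda_{k-1}=\sqrt{2kn/n_k}\to\infty$ and $\lambda_k=o(\sqrt k)$, so $\lambda_{k+1}\to0$. We may assume that $\lambda_k$ has a limit in $[0,\infty]$. Then (\ref{eq:regime}) holds with $N=k$ if this limit is finite, and with $N=k+1$ otherwise. If $s>0$, then $\lambda_k\to0$, so $N=k$, $\lambda=0$ and $\zeta_1=\zeta$. Put
$$s_n=\sqrt{n_N/n}=\sqrt m/\lambda_{N-1}=o(\sqrt m).$$
Then $s_n\to s$ if $N=k$, and $s_n\to\infty$ if $N=k+1$. With $T$ as in theorem \ref{th:count}, lemma \ref{lem:E} gives $\sqrt{nm}\,\sigma_T\gamma_{N-1}\sim1/s_n$.

Along a subsequence, $d\ge0$ points $\tau_1,\dots,\tau_d$ of $T$ tend to infinity and the others stay in $[-A/2,A/2]$ for some $A\ge9a$. Let $\hat\Gamma$ be the restriction of $\hG$ to the latter points. We use lemma \ref{lem:quad} for these $N-d$ atoms, with $\hat E=E_T$. Its condition on $\hat\pi$ follows from (\ref{eq:core}). By (\ref{eq:core}) and (\ref{eq:type}), all test functions below satisfy the bound of lemma \ref{lem:test} on $|\theta|=2A$.

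Suppose $d=0$. For $|\tau|=A$ take $F=\sqrt m\,\sigma_T(h(\theta)-h(\tau))/(\theta-\tau)$. On $|z|=3/4$ we have $h(\tau)/h(\theta)\to0$ by lemma \ref{lem:E}, so $F/H_T\to1/z$. Lemma \ref{lem:test}, applied to arbitrary sequences $\tau$, gives
$$\Psi(\tau)=s_n\gamma_{N-1}(\zeta_1+o(1))$$
uniformly. Here $\zeta_1\ne0$ by (\ref{eq:null}). So lemma \ref{lem:quad} applies, and $s_n\zeta_1=c+o(1)$ is bounded. This forces $N=k$ and $c_n\to s\zeta_1$.

Suppose $d\ge1$. The function $F=H_T/\prod_l(z-z_{\tau_l})$ vanishes on $T$, so $\sqrt n\int F\,dG$ is bounded by lemma \ref{lem:test}. On $[-a,a]$ it has constant sign and modulus $(1+o(1))m^{d/2}\sigma_T\hat\pi^2\prod_l|\tau_l|$. Since $\hat\gamma\ge\gamma_{N-d}\ge a^{2-2d}\gamma_{N-1}$, we obtain
$$m^{(d-1)/2}\prod_l|\tau_l|=O(s_n)=o(\sqrt m).$$
So $d=1$ and $s_n\to\infty$. This forces $N=k+1$ and $s=0$.

Apply lemma \ref{lem:test} with $j=2$ to $m\sigma_Th$. As $\sqrt n\,m\sigma_T\hat\gamma\ge(1+o(1))\lambda_{N-1}\to\infty$, it gives $\hG\{\tau_1\}h(\tau_1)\sim\hat\gamma$. Apply it with $j=3$ to $m^{3/2}\sigma_T(h(\theta)-h(\tau))/(\theta-\tau)$ to get
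$$\Psi(\tau)=-\hG\{\tau_1\}\frac{h(\tau_1)-h(\tau)}{\tau_1-\tau}+o(\hat\gamma)=o(\hat\gamma).$$
Here we used $|\tau_1|\to\infty$ and $|h(\tau)|\le h(\tau_1)$, which follows from lemma \ref{lem:E}. Lemma \ref{lem:quad} applies with $b=0$, and $c_n\to0$.

In both cases $\hat\Gamma$ has $k$ atoms and all other support points tend to infinity. The remaining claims are those of lemma \ref{lem:quad}, with $P=1$ in (\ref{eq:mom}).\epf

\noindent{\bf Remark.} The law of $\zeta$ does not depend on $G$. Since $n_{k+1}/n_k\to\infty$, the case $s=0$ covers all sample sizes outside a set of logarithmic density zero.

\section{The error of the ML estimator}
\label{sec:err}

We identify measures with their distribution functions, and write $d_1(G,G')=\int|G-G'|\,dx$ for the Wasserstein distance.

\medskip\noindent{\bf Assumption A2:} $G$ has a bounded density $g$ that is positive and continuous on $(-a,a)$.

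\medskip Put $h(x)=\pi\sqrt{a^2-x^2}/k$. For a regular measure satisfying A2, {\sc Lubinsky (2009)} shows that
\begin{equation}\label{eq:lub}
\Lambda_k(x)\sim g(x)h(x),\qquad\Lambda_k(x)\sum_{j<k}p_j(x)p_j(x+uh(x))\to\frac{\sin\pi u}{\pi u},
\end{equation}
locally uniformly in $x\in(-a,a)$ and $u\in\R$. The first relation goes back to M\'at\'e, Nevai and Totik.

\begin{theorem}\label{th:err}
Assume A1 and A2. As $n\to\infty$, in probability,
$$\frac{\log n}{\log\log n}\,d_1(\hG,G)\to\frac\pi2\int g(x)\sqrt{a^2-x^2}\,dx,\qquad
\frac{\log n}{\log\log n}\sup|\hG-G|\to\pi\sup_xg(x)\sqrt{a^2-x^2}.$$
In the setting of theorem \ref{th:main}, $d_1(\hG,\Gamma_k^{c_n})/d_1(\hG,G)\to0$ in probability. If $n_k\ll n\ll n_{k+1}$, this also holds with the nonrandom $\Gamma_k$ in place of $\Gamma_k^{c_n}$.
\end{theorem}
\pf We work along the subsequences in the proof of theorem \ref{th:main}. By (\ref{eq:thr}), $k\sim\log n/(2\log\log n)$. By (\ref{eq:crude}) and (\ref{eq:mom}), the mass and second moment of $\hG-\hat\Gamma$ are $O(e^{-k})$. So we may replace $\hG$ by $\hat\Gamma$.

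Let $x=\hat\theta_j$ lie in a compact subset of $(-a,a)$. The other nodes of the quasi-Gauss rule through $x$ are the zeros of $\sum_{l<k}p_l(x)p_l(\cdot)$. By (\ref{eq:lub}), the next one is at distance $(1+o(1))h(x)$. It differs from $\hat\theta_{j+1}$ by at most $|\tilde c(\hat\theta_{j+1})-\tilde c(\hat\theta_j)|=o(\hat\theta_{j+1}-\hat\theta_j)$. So the spacings are $(1+o(1))h$ and the jumps are $(1+o(1))gh$. Let $b$ be the midpoint of the jump of $\hat\Gamma-G$ at $x$. Then, for fixed noninteger $u$ with fractional part $\{u\}$,
\begin{equation}\label{eq:saw}
(\hat\Gamma-G)(x+uh(x))=b+g(x)h(x)\big(\tfrac12-\{u\}\big)+o(1/k).
\end{equation}

Next take the Markov--Stieltjes polynomials of degree at most $k$ that enclose the indicator of $(-\infty,y]$. By (\ref{eq:nik}) and (\ref{eq:mom}), uniformly in $y$,
\begin{equation}\label{eq:cms}
|\hat\Gamma(y)-G(y)|\le\Lambda_{\lfloor k/2\rfloor}(y)+o(1/k)\le C\sqrt{(a^2-y^2)_+}\big/k+o(1/k).
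\end{equation}
The last step compares $g$ with the Legendre weight.

We show that $b=o(1/k)$. Let $l$ be the largest odd integer below $k/4$, and let $P(y)$ be the polynomial
$$\Big(\frac{\sin(l\arcsin((y-x)/2A))}{y-x}\Big)^4,$$
normalized to have integral one over $[-A,A]$. There $P(y)\le Ck(1+k|y-x|)^{-4}$. By (\ref{eq:mom}) for a primitive of $P$, $\int_{-A}^AP(\hat\Gamma-G)\,dy=O(e^{-k})$. In the variable $u$, every limit of $P(y)\,dy$ has a density proportional to $(\sin(\epsilon u)/u)^4$ with $0<4\epsilon<2\pi$. Its Fourier transform vanishes at the nonzero multiples of $2\pi$, so it integrates $\frac12-\{u\}$ to zero. By (\ref{eq:saw}), (\ref{eq:cms}) and dominated convergence, $b=o(1/k)$.

The sawtooth in (\ref{eq:saw}) has mean modulus $gh/4$ and maximum $gh/2$. Together with (\ref{eq:cms}) near and beyond $\pm a$, this gives the two limits.

The same description holds for $\Gamma_k^c$ with $c$ bounded. Take $c=c_n$, or $c=0$ if $s=0$. Let $y$ be in a compact subset of $(-a,a)$. If $y$ lies in both $(\hat\theta_j,\hat\theta_{j+1})$ and $(t_j(c),t_{j+1}(c))$, then $\hat\Gamma(y)-\Gamma_k^c(y)=O(|\hat\theta_j-t_j(c)|)+o(1/k)$. The remaining $y$ in this subset have measure at most $\sum_j|\hat\theta_j-t_j(c)|\to0$. With (\ref{eq:cms}) we conclude that $d_1(\hG,\Gamma_k^c)=o(1/k)$.\epf

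Thus, between thresholds, the estimates from two independent samples are much closer to each other than to $G$.

\medskip\noindent{\bf Example.} {\it (uniform mixing distribution)}\\
Let $G$ be uniform on $[-1,1]$ and $n_k\ll n\ll n_{k+1}$. In the interior, the Legendre zeros are $\cos((j-\frac14)\pi/(k+\frac12))+o(1/k)$, and $dt_j/dc=\Lambda_kp_{k-1}^2=O(1/k)$. Fix $x=\cos\vartheta$ with $0<\vartheta<\pi$, and let $y_k$ be the fractional part of $(k+\frac12)\vartheta/\pi+\frac14$. If $y_k$ stays away from $0$ and $1$, then
$$k\big(\hG(x)-G(x)\big)=\frac\pi2\sin\vartheta\,\Big(y_k-\frac12\Big)+o_p(1).$$
The normalized pointwise error is asymptotically a nonrandom function of the sample size.\hfill$\Box$

\medskip\noindent{\bf Remark.} The asymptotics are governed by $k$, which grows very slowly, and we make no claim about their accuracy at moderate sample sizes. The proofs also use the bounded support of $G$. They do not cover the exponential mixing distribution in the simulation of {\sc Groeneboom, Jongbloed and Wellner (2004)}.

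\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item {\sc Akhiezer, N.I. (1965)}. {\sl The classical moment problem}. Oliver and Boyd, Edinburgh.
\item {\sc Bargmann, V. (1961)}. On a Hilbert space of analytic functions and an associated integral transform. {\sl Comm. Pure Appl. Math.} {\bf 14}, 187--214.
\item {\sc Berg, S. and Song, H. (2023)}. Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. {\sl Ann. Statist.} {\bf 51}, 2440--2470.
\item {\sc Berger, C.A. and Shaw, B.I. (1973)}. Selfcommutators of multicyclic hyponormal operators are always trace class. {\sl Bull. Amer. Math. Soc.} {\bf 79}, 1193--1199.
\item {\sc Ghosal, S. and van der Vaart, A.W. (2001)}. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\sl Ann. Statist.} {\bf 29}, 1233--1263.
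\item {\sc Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001)}. A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+t^4$. {\sl Ann. Statist.} {\bf 29}, 1620--1652.
\item {\sc Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2004)}. The support reduction algorithm for computing nonparametric function estimates in mixture models. arXiv:math/0405511.
\item {\sc Groeneboom, P. and Wellner, J.A. (1992)}. {\sl Information bounds and nonparametric maximum likelihood estimation}. Birkh\"auser, Basel.
\item {\sc Han, Y., Shen, Y. and Wu, Y. (2026)}. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
\item {\sc Karlin, S. (1968)}. {\sl Total positivity}. Stanford University Press.
\item {\sc Lindsay, B.G. (1989)}. Moment matrices: applications in mixtures. {\sl Ann. Statist.} {\bf 17}, 722--740.
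\item {\sc Lindsay, B.G. (1995)}. {\sl Mixture models: theory, geometry and applications}. IMS, Hayward.
\item {\sc Lubinsky, D.S. (2009)}. A new approach to universality limits involving orthogonal polynomials. {\sl Ann. of Math.} {\bf 170}, 915--939.
\item {\sc Ma, Y., Wu, Y. and Yang, P. (2024)}. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\item {\sc Pollard, D. (2002)}. {\sl A user's guide to measure theoretic probability}. Cambridge University Press.
\item {\sc Polyanskiy, Y. and Wu, Y. (2020)}. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\item {\sc Stahl, H. and Totik, V. (1992)}. {\sl General orthogonal polynomials}. Cambridge University Press.
\item {\sc Szeg\H o, G. (1975)}. {\sl Orthogonal polynomials}, 4th edition. Amer. Math. Soc., Providence.
\item {\sc Wu, Y. and Yang, P. (2020)}. Optimal estimation of Gaussian mixtures via denoised method of moments. {\sl Ann. Statist.} {\bf 48}, 1981--2007.
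\item {\sc Zhang, C.-H. (2009)}. Generalized maximum likelihood estimation of normal mixture densities. {\sl Statist. Sinica} {\bf 19}, 1297--1318.
\end{list}
\end{document}
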